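# The contraction bound of the recursive SOM is the exact threshold for Turing universality under periodic input

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recursive self-organizing map (RecSOM) with $N$ neurons, fan-out $k$, and context weight $\beta$ is contractive if $k\beta N<e/2$. We show that this constant separates definite memory from universal computation. Up to and including the bound, every winner decision taken with a fixed margin depends on a bounded part of the input. For every $\varepsilon>0$ and every recursively enumerable set, in contrast, some map with $k\beta N<e/2+\varepsilon$ recognizes the set with a fixed margin. This map follows the unmodified, noise-free RecSOM dynamic. Its parameters are computable real numbers which are constructed rather than trained. It is driven by a periodic input in which one marker encodes the argument, and the simulation is very slow. For sequence maps with rational parameters, the same constant separates decidability from undecidability for the question whether a given neuron ever wins, under the promise of a margin.

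*Key words:* self-organizing map, recursive models, capacity, definite memory, Turing universality

## 1 Introduction

Recursive self-organizing maps process a sequence or a tree one label at a time. Each neuron compares the current label with its weight, and it compares a summary of the previous activity with its context. Hammer, Micheli, Sperduti, and Strickert (2004) classified these models by the form of this summary and asked what each of them can represent. Their scale ranges from definite memory machines to Turing machines. They showed that the SOM for structured data simulates tree automata, whereas the similarity measures associated with Hebbian training emphasize the most recent labels.

If the context is a function of the last winner, the map has finitely many states. The RecSOM of Voegtlin (2002) feeds back the entire activity profile, so its capacity is less obvious. Hammer and Neubauer (2006) simulated pushdown automata by a variant with a simplified context. For the original model, Tiňo, Farkaš, and van Mourik (2006) found an explicit bound on the context weight below which the dynamic is contractive. For sequences, their condition holds whenever $\beta N<e/2$. Contraction implies definite memory, as for supervised networks with small weights (Hammer and Tiňo, 2003).

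This leaves open how much feedback is needed for more powerful behavior. One might expect a wide intermediate range. For $\beta N<e$, every step of a sequence map still shrinks all two-dimensional areas, so the map cannot stretch one stored quantity while preserving another. The classical simulations of Turing machines by supervised networks do just that, using several stacks or counters (Siegelmann and Sontag, 1995; Kilian and Siegelmann, 1996).

The purpose of this article is to show that no intermediate range exists, in two precise senses.

(1) Maps with $k\beta N\le e/2$ have definite memory for decisions with a margin (Theorem 3). Arbitrarily close above the bound, maps with computable real parameters and periodic input recognize all recursively enumerable sets with a margin (Theorem 6).

(2) For sequence maps with rational parameters, one can decide whether a neuron is idle if $\beta N\le e/2$ and a margin is promised. With any larger constant, the problem is undecidable (Theorem 7).

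The universal map keeps its entire memory in the time between two excursions from a saddle. Storing a counter as an exponent and reading it by waiting is an idea of Kilian and Siegelmann (1996). The reduction to one multiplicative counter is due to Minsky (1967) and Conway (1972). Our estimate of the passage near the saddle follows the approach of Shilnikov (1967). Homoclinic tangencies of high order and orbits with growing return times have been studied by Gonchenko, Turaev, and Shilnikov (2007) and by Colli and Vargas (2001). The new step is to combine these mechanisms into an error-correcting machine which has a single expanding direction, requires only finitely many equations on the parameters, and fits into an arbitrarily small excess over the contraction bound.

We first fix the dynamic and treat maps below the bound. Afterwards, we describe how numbers are represented in the context, and we prove the two main results.

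## 2 General dynamics

**Definition 1** *A* RecSOM *with fan-out $k$ over a finite alphabet of real vectors consists of constants $\alpha,\beta>0$, an initial context $\mathbf y_0\in\mathbb R^N$, and $N$ neurons with weights $\mathbf w_i$ and contexts $\mathbf c_i^1,\dots,\mathbf c_i^k\in\mathbb R^N$. For a vertex $v$ with label $l(v)$, set*

$$d_i(v)=\alpha\|\mathbf w_i-l(v)\|^2+\beta\sum_{j=1}^k\|\mathbf c_i^j-\mathbf y(ch_j(v))\|^2,\qquad y_i(v)=e^{-d_i(v)},$$

*where $\mathbf y=\mathbf y_0$ for an empty child. Neuron $1$ is the* accepting neuron*, and the* score *is $\Delta(v)=\min_{i\ne1}d_i(v)-d_1(v)$.*

The score is positive exactly if the accepting neuron is the only winner. Sequences are the case $k=1$. For larger $k$, we identify a sequence with the complete $k$-ary tree whose levels, from the leaves upwards, carry its entries.

**Definition 2** *A map* recognizes $S\subseteq\mathbb N$ under periodic input *if there are a periodic infinite sequence, a multiple $T$ of its period, a marker symbol, and $\eta>0$ with the following property for all $n$. If entry number $T2^n$ is replaced by the marker, then $|\Delta|\ge\eta$ in every step, and $\Delta$ is positive in some step if and only if $n\in S$.*

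The margin $\eta$ ensures that the answer can be read with fixed precision. A map with computable parameters can recognize only recursively enumerable sets.

The strength of the feedback is measured by

$$\kappa=k\beta\max_{\mathbf s}\sum_i e^{-2\alpha\|\mathbf w_i-\mathbf s\|^2}\le k\beta N,$$

where $\mathbf s$ ranges over the alphabet. For sequences and $\kappa<e/2$, the next result follows from the bound of Tiňo, Farkaš, and van Mourik (2006). The proof also covers trees and equality.

**Theorem 3** *Assume $\kappa\le e/2$. For every $\eta>0$ there is an $h$ such that the scores of two trees differ by less than $\eta$ whenever their top $h$ levels coincide. In particular, every set recognized under periodic input is finite or cofinite.*

**PROOF.** Regard $y_i$ as a function of the concatenated outputs of the children. At distance $\rho$ from the concatenated contexts of neuron $i$, its squared gradient is

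$$e^{-2\alpha\|\mathbf w_i-\mathbf s\|^2}\,4\beta^2\rho^2e^{-2\beta\rho^2}\le e^{-2\alpha\|\mathbf w_i-\mathbf s\|^2}\,2\beta/e .$$

Equality requires $\beta\rho^2=1/2$, which holds at no more than two points of a line. Thus the Jacobian has squared Frobenius norm at most $2\kappa/(ek)\le1/k$, with strict inequality almost everywhere on each segment.

Take a compact cube containing $[0,1]^N$ and $\mathbf y_0$. Let $\varphi(\rho)$ be the maximum distance of two outputs for the same label, if corresponding child outputs lie in the cube at distance at most $\rho$. Then $\varphi(\rho)<\rho$ for $\rho>0$. The function $\varphi$ is nondecreasing and, by compactness, upper semicontinuous. Hence its iterates tend to zero. The first claim follows because $\Delta$ is Lipschitz continuous in the child outputs.

For all large $n$, the inputs of Definition 2 have the same first $h$ entries and the same windows of length $h$. They therefore yield the same answer. $\square$

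For sequences, the same estimate bounds the product of the two largest singular values by $\kappa/e$. Just above the threshold, each step thus reduces areas to about one half or less.

## 3 Representation of numbers in the context

From now on, $k=1$ and $\alpha=1$, unless stated otherwise. A prime denotes the value after an update.

### 3.1 Reduced dynamics

We partition the neurons into a few *large groups* and further groups of one neuron each. The $N_i$ members of group $i$ share their weight and context. All contexts, including $\mathbf y_0$, are constant on groups. In the coordinates $Y_i=\sqrt{\beta N_i}\,y_i$, the context term of the distance is the ordinary squared distance, and all outputs satisfy $\|\mathbf Y\|^2\le\beta N$.

Fix a vector $\mathbf Y^*$ and vectors $\mathbf n_1,\dots,\mathbf n_d$ orthogonal to it. Give group $i$ a *frequency* $\boldsymbol\omega_i\in\mathbb Z^d$ and the context $\mathbf Y^*+\mathbf o_i$, where $\mathbf o_i=\frac12\sum_j\omega_{ij}\mathbf n_j$. Put $x_j=\mathbf n_j\cdot\mathbf Y$ and $\nu=\|\mathbf Y-\mathbf Y^*\|^2$. Expanding the square gives

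$$Y_i'=h_i(\mathbf s)\,e^{-\nu+\boldsymbol\omega_i\cdot\mathbf x},\qquad h_i(\mathbf s)=\sqrt{\beta N_i}\;e^{-\|\mathbf o_i\|^2-\|\mathbf w_i-\mathbf s\|^2}.\tag{1}$$

Thus $(\mathbf x,\nu)$ is an exact state of the map. We call $h_i$ the *gain*. The alphabet will consist of a symbol $a$ and finitely many symbols $b$.

**Lemma 4** *Fix these data and $C>1$. For all small $\theta>0$ and all $D>0$, the symbols and weights can be placed such that:*

*(1) Each large group has any prescribed gain $0<h_i(a)\le\sqrt{\beta N_i}e^{-\|\mathbf o_i\|^2}$, and $h_i(b)=e^{-D^2-1}h_i(a)$.*

*(2) Each single neuron has any prescribed gains $h_i(b)\in[\theta/C,C\theta]$, and $h_i(a)=\theta\sqrt\beta\,e^{-\|\mathbf o_i\|^2-D^2}$.*

**PROOF.** Put $a=D\mathbf e_0$, let the symbols $b$ be further coordinate vectors, and keep four spare coordinates. For a large group, take $a$ plus a suitable vector in the spare coordinates.

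For a single neuron, set $R=\log(1/\theta)$. Its required squared distances to the symbols $b$ are $R_b=R+O(1)$. Give the weight the entry $0$ along $\mathbf e_0$ and the bounded entry $(R+1-R_b)/2$ along $b$. For large $R$, the spare coordinates can be chosen such that its squared norm is $R$. Then its squared distances to $b$ and $a$ are $R_b$ and $R+D^2$. $\square$

Single neurons have entry zero in $\mathbf Y^*$, and they are used in two ways.

A *pair* consists of two neurons with the same frequency $\boldsymbol\omega$, opposite entries in one $\mathbf n_j$, and zero entries in the others. It contributes a multiple of $e^{-\nu+\boldsymbol\omega\cdot\mathbf x}$ to $x_j'$. The coefficient is proportional to the difference of the gains, and it vanishes exactly on input $a$.

The accepting neuron and a *rival* have zero entries in all $\mathbf n_j$. Their frequencies are $(1,0,\dots,0)$ and $\mathbf 0$. Their gains on all symbols $b$ are $C'\theta e^{-x_*}$ and $C'\theta$, for a threshold $x_*$. The states are bounded independently of $\theta$ and $D$. Hence, for a large constant $C'$ and for $D$ large in terms of $\theta$, the rival dominates all other non-accepting neurons on input $b$, and the large groups dominate on input $a$. With $x_1$ taken before the step,

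$$\Delta=x_1-x_*\ \text{ on input }b,\qquad \Delta\le-1\ \text{ on input }a.\tag{2}$$

### 3.2 One expanding direction

Write $\mathbf x=(x,z)$. Choose $1<\lambda_0<2$ and $K\ge1$ such that $\mu_0:=\lambda_0^{-(K-1)/2}\le1/8$. Take four large groups with frequencies $(\pm1,0)$ and $(0,\pm1)$. On these groups, set

$$\mathbf Y^*=\tfrac12(1,1,\mu_0,\mu_0),\qquad \mathbf n_1=(\lambda_0,-\lambda_0,0,0),\qquad\mathbf n_2=(0,0,1,-1),$$

and let $h_i(a)=Y_i^*$. By Lemma 4, these gains require $\sum_i\beta N_i$ to be at least

$$\tfrac12e^{\lambda_0^2}+\tfrac12e\mu_0^2,\tag{3}$$

and this amount suffices up to rounding. It tends to $e/2$ as $\lambda_0\to1$ and $\mu_0\to0$. Without single neurons, the symbol $a$ acts by the entire map $E$ given by

$$x'=\lambda_0e^{-\nu}\sinh x,\qquad z'=\mu_0e^{-\nu}\sinh z,$$

$$\nu'=\tfrac14\sum_\pm\left[(e^{-\nu\pm x}-1)^2+\mu_0^2(e^{-\nu\pm z}-1)^2\right].$$

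The derivative at the fixed point $0$ is $\operatorname{diag}(\lambda_0,\mu_0,0)$. There is a real-analytic curve $\Gamma(u)=(\chi(u),0,\psi(u))=(u,0,0)+O(u^2)$ with $E(\Gamma(u))=\Gamma(\lambda_0u)$. Indeed, $\|DE\|<\lambda_0^2$ near zero. On a small complex disc, the operator $\Gamma\mapsto E\circ\Gamma(\cdot/\lambda_0)$ therefore contracts the distance $\sup|\Gamma-\tilde\Gamma|/|u|^2$.

Put $\Theta(u)=\prod_{i\ge1}e^{-\psi(u/\lambda_0^i)}$, and introduce a chart $(u,v,w)$ near zero by

$$x=\chi(u),\qquad z=\Theta(u)v,\qquad \nu=\psi(u)+w.$$

A symbol $b$ nearly switches off all neurons, so it leads to $\nu\approx\nu_1:=\|\mathbf Y^*\|^2=(1+\mu_0^2)/2$. A long run of symbols $a$ from there acts almost linearly.

**Lemma 5** *There are constants $r,\rho_0>0$ with the following property. For large $P$, put*

$$\theta=\lambda_0^{-P/2},\quad\theta_z=\rho_0^{-K-1}\theta,\quad\lambda=\rho_0/\theta,\quad\mu=\lambda^{-K},\quad\delta=\lambda^{-1/2}.$$

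*For complex $|U|\le8r$, $|Z|\le3$, $|H|\le1$, the point $E^P(\theta U/\lambda,\ \theta_zZ,\ \nu_1+\theta H)$ has chart coordinates*

$$L(U,Z,H)=(UL_1,\ \mu L_2),\qquad L_1=1+O(\delta),\quad L_2=(Z,0)+O(\delta),$$

*where $L_1$ and $L_2$ are holomorphic.*

**PROOF.** On the axis $x=z=0$ we have $\nu'=\nu_1(1-e^{-\nu})^2\le\nu^2$. The orbit $\nu_1,\nu_2,\dots$ is thus summable. Set $\rho_0=\exp(-\sum_i\nu_i)$. After a fixed number of steps, this orbit enters any prescribed neighborhood of zero. Until then, the orbit of the lemma follows it within $O(\theta)$.

In the chart, $x'=e^{-w}\chi(\lambda_0u)$ and $\Theta(\lambda_0u)=e^{-\psi(u)}\Theta(u)$. Moreover, $w'$ is even in $v$, vanishes for $v=w=0$, and has derivative zero at the origin. Hence

$$u'=\lambda_0u\,(1+O(|w|)),\qquad v'=\mu_0v\,(1+O(|w|+|v|^2)),$$

$$w'=O\big((|u|+|w|)|w|+|v|^2\big).$$

On the axis, both correction factors equal $e^{-w}$. In a small polydisc we have $|v'|\le2\mu_0|v|$ and $|w'|\le\mu_0^2|w|+O(|v|^2)$. It follows that $v_i=O(\theta(2\mu_0)^i)$ and $w_i=O((4\mu_0^2)^i)$. The products of the correction factors are therefore bounded. For small $r$, the orbit stays in the polydisc until time $P$.

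For $i\le P/2$, both $u_i$ and $v_i$ are $O(\theta)$. Since the recursion contracts in $w$, each correction factor differs from its value on the axis orbit by $O(\theta)$. The factors for $i>P/2$ have product $1+O(\theta)$. Including the initial steps, both products equal $\rho_0(1+O(P\theta))$, and $P\theta=O(\delta)$.

Finally, $\rho_0\theta\lambda_0^P=\lambda$ and $\rho_0\theta_z\mu_0^P=\mu$. The inequality $4\mu_0\le1/\lambda_0$ gives $w_P/\mu=O(\theta)$. $\square$

## 4 Capacity

While $u$ grows from $\lambda^{-t}$ to order one, $v$ decays to order $\lambda^{-Kt}$. If $v^\ell$ is then written into $u$ and $v$ is reset, the next excursion occurs after $\ell Kt$ periods. This multiplies a counter.

The difficulty is that the old value of $u$ has to be erased with an error far below $v^\ell$, for unbounded $t$, although an analytic function cannot vanish on an interval. We show that a zero of one fixed finite order suffices.

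**Theorem 6** *Let $\varepsilon>0$, let $k\ge1$, and let $S\subseteq\mathbb N$ be recursively enumerable. There is a RecSOM with fan-out $k$, computable real parameters, and $k\beta N<e/2+\varepsilon$ which recognizes $S$ under periodic input.*

**PROOF.** It suffices to treat $k=1$. For larger $k$, replace $\beta$ by $\beta/k$ and repeat each context $k$ times.

*Program:*

There is a counter machine which, started with counters $(n+1,1,\dots,1)$, halts if and only if $n\in S$ (Minsky, 1967). Assign distinct primes to its counters, with $2$ for the first, and let $M$ be their product. An integer $t$ stores the counters as the exponents of these primes. An instruction multiplies $t$ by some $\rho\in\{1,p,1/p\}$ and selects a successor. Both choices depend only on the instruction and on $t\bmod M$. We let the halting instruction repeat itself with $\rho=1$.

Choose a rational $\lambda_0$ and an integer $K_0$ coprime to $M$ such that $K=K_0/M$ is admissible in Section 3.2 and (3) is less than $e/2+\varepsilon$. We simulate

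$$t\mapsto K_0\rho t=\ell Kt,\qquad \ell=M\rho\in\mathbb N.$$

The extra factor $K_0$ does not change the counters. Put

$$\Lambda=K_0M,\qquad m=16\Lambda^2(\Lambda+1).$$

Then $1\le\ell K\le\Lambda$. Note that $m$ is fixed before $P$.

The periodic input is $a^P$ followed by the *blocks* $b_{i\bmod M}\,a^P$ for $i=1,2,\dots$. The *phase* of block $i$ is $i\bmod M$. The marker $b_*$ replaces the first symbol of block $Mt_0 2^n$, where $t_0$ is a large constant coprime to $M$. Thus $T=Mt_0(P+1)$.

Instructions are executed in certain blocks, called *events*. All other blocks are *quiet*. A control state $q$ consists of an instruction and the phase of the previous event. Choose distinct rational numbers $\xi_q$ with $r/4\le|\xi_q|\le r/2$, positive exactly for the halting instruction.

An event type $\iota=(q,j)$ consists of a control state and the current phase. The difference of the two phases will be $t\bmod M$. Hence $\iota$ determines an exponent $\ell$ and a next control state $q'$. We add one type for the marker, with $j=0$, $\xi_q=0$, and $\ell=M$, which leads to the first instruction.

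*Parameters:*

For each phase, take two parameters $\hat\lambda_j,\hat\mu_j$. For each event type, take a node $u_\iota$ and the coefficients of three polynomials $\pi_\iota,c_\iota,\gamma_\iota$ in $u-u_\iota$ of degree less than $m$. These parameters range over a small complex polydisc, of radius at most $1/10$, with center

$$\hat\lambda_j=\hat\mu_j=1,\quad u_\iota=\xi_q,\quad\pi_\iota=0,\quad c_\iota=\xi_{q'},\quad\gamma_\iota=1.\tag{4}$$

To each symbol $b$ we attach polynomials $f,g$ in $(e^x,e^z)$. In the chart, write $F=e^{-\nu}f=e^{-w}F^0(u,v)$ and $G=e^{-\nu}g=e^{-w}G^0(u,v)$. For every event type belonging to the symbol, we require

$$\begin{aligned}F^0&=c_\iota(u)\,(v-\pi_\iota(u))^\ell+O\big(|u-u_\iota|^m+|v-\pi_\iota(u)|^m\big),\\ G^0&=\gamma_\iota(u)+O(|u-u_\iota|^m).\end{aligned}\tag{5}$$

For the symbols $b_j$, but not for the marker, we also require

$$F^0(0,v)\equiv0,\quad\partial_uF^0(0,0)=\hat\lambda_j,\quad G^0(0,0)=0,\quad\partial_vG^0(0,0)=\hat\mu_j.\tag{6}$$

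To construct $f$ and $g$, expand the desired functions in $(e^x,e^z)$ at $(u,v)=(u_\iota,\pi_\iota(u_\iota))$ up to order $m-1$. For $g$, this expansion involves only $e^x$. For $b_j$, add the node $x=0$ with the polynomials $\hat\lambda_j(e^x-1)$ and $\hat\mu_j(e^z-1)$. Multiply each polynomial by a Hermite polynomial in $e^x$ which equals one to order $m$ at its own node and vanishes to order $m$ at the others. Then sum over the nodes. The degrees are bounded, and the coefficients are holomorphic in the parameters.

Below, constants in $O(\cdot)$ are independent of $P$ and of the parameters. Constants in $O_P(\cdot)$ may depend on the final map, but not on $t$.

*The map:*

Add to the four large groups the accepting neuron and its rival, with $x_*=\chi(r/8)$. For each of $x$ and $z$, add one pair for every frequency which can occur in $f$, $g$, $\sinh x$, or $\sinh z$. The pairs have entries $\pm\sigma$ in $\mathbf n_1$ or $\mathbf n_2$. This changes (3) by $O(\sigma^2)$. Choosing first $\sigma$ and then $\beta$ small, we obtain group sizes with $\beta N<e/2+\varepsilon$.

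Take $\theta$ from Lemma 5 and $e^{-D^2}\le\theta^2$. By Lemma 4, we can choose the gains of the pairs, affinely in the coefficients of $f$ and $g$, such that a symbol $b$ acts by

$$x'=\theta F,\qquad z'=\theta_zG,\qquad\nu'=\nu_1+\theta H,\qquad H=O(\theta).$$

The first two equations are exact, because the pairs also cancel the small contributions of the large groups. The function $H$ is holomorphic.

On input $a$, the single neurons only add a term $O(e^{-2D^2})$ to $\nu'$, and this term does not depend on the parameters. The plane $x=0$ remains invariant. Lemma 5 therefore remains valid if $D$ is large enough in terms of $P$. We choose $D$ in this way and such that (2) holds. A block then acts as $L(\lambda F,G,H)$.

*Quiet blocks:*

Put $U=\lambda u$ and $W=(v,w)/\mu$, and use the maximum norm. For $|U|\le4r$ and $|W|\le3$, Lemma 5 and (6) show that a block of phase $j$ satisfies

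$$u'=U(\hat\lambda_j+O(\delta)),\qquad W'=O(\delta).$$

The three arguments of $L$ have $W$-derivatives $O(\mu)$, and $\partial_WG=\mu((\hat\mu_j,0)+O(\delta))$. Cauchy's estimates give

$$\partial_Wu'=O(\mu),\qquad\partial_WW'=\mu\big(\operatorname{diag}(\hat\mu_j,0)+O(\delta)\big).\tag{7}$$

Consider holomorphic graphs $W=\Psi_j(u)$ over $|u|<3r$, bounded by one. Along such a graph, $U\mapsto u'$ is injective on $|U|<3.5r$ and covers $|u'|<3r$. The image thus contains a new graph whose values and derivative are $O(\delta)$. By (7), this operation contracts distances of graphs by $O(\mu)$. We obtain invariant graphs $\Psi_j=O(\delta)$, one for each phase.

Integrating (7) shows that the deviation $W-\Psi_j(u)$ is multiplied by a holomorphic matrix $\mu(\operatorname{diag}(\hat\mu_j,0)+O(\delta))$. Write this deviation as $(\zeta,\zeta\tau)$. For $|U|\le2r$, $|\zeta|\le2$, and $|\tau|\le1$, the block becomes

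$$u'=\lambda u\,A_j,\qquad\zeta'=\mu\zeta\,B_j,\qquad\tau'=T_j.\tag{8}$$

Here $(A_j,B_j,T_j)=(\hat\lambda_j,\hat\mu_j,0)+O(\delta)$ is holomorphic in $(U,\zeta,\tau)$. Its derivatives are $O(\delta)$ on the smaller polydisc with radii $3r/2$, $3/2$, and $1/2$. For $\zeta=0$, the factor $A_j$ does not depend on $\tau$.

Three kinds of orbits of (8) serve as references.

- For $u=\zeta=0$, contraction in $\tau$ gives a unique periodic orbit. Let $A_j^*,B_j^*$ be the factors along it.
- The *incoming* orbit starts at phase $j$ in $(0,\zeta,\tau)$. Let $A_j^{\rm in}(\zeta,\tau)$ and $B_j^{\rm in}(\zeta,\tau)$ be the infinite products of $A/A^*$ and $B/B^*$ along it.
- The *outgoing* orbit has $\zeta=0$ and arrives from the infinite past at a given $u$, $|u|\le r$, at phase $j$. Its $u$-values are obtained by solving (8) backwards, and its $\tau$-values are then determined by contraction. Let $A_j^{\rm out}(u)$ and $B_j^{\rm out}(u)$ be the corresponding products.

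The last two orbits approach the periodic orbit, forwards and backwards respectively, at a geometric rate $O(\delta)$. Hence all four products equal $1+O(\delta)$. They are holomorphic, also in the parameters.

*Passage near the saddle:*

Assume that $A_j^*=B_j^*=1$ for all $j$. Start at phase $j$ with $|\zeta_0|\le3/2$, $|\tau_0|\le1/2$, and $|\lambda^su_0|\le3r/4$. We claim that (8) applies for $s$ blocks and that

$$\begin{aligned}u_s&=\lambda^su_0\,A_j^{\rm in}(\zeta_0,\tau_0)\,A_{j+s}^{\rm out}(u_s)\,\big(1+O_P(\lambda^{-s/7})\big),\\ \zeta_s&=\mu^s\zeta_0\,B_j^{\rm in}(\zeta_0,\tau_0)\,B_{j+s}^{\rm out}(u_s)\,\big(1+O_P(\lambda^{-s/7})\big).\end{aligned}\tag{9}$$

As long as (8) applies, $|U_i|$ increases geometrically, $|\zeta_i|$ decreases geometrically, and $\tau_i$ follows a contraction driven by these two. The distances from the periodic orbit thus have sum $O(1)$. Consequently $u_i=\lambda^iu_0(1+O(\delta))$, and the orbit stays in the domain.

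For large $P$, all contraction rates above are less than $\lambda^{-1/3}$. For $i\le s/2$ we have $U_i=O_P(\lambda^{-s/2})$. By contraction in $(\zeta,\tau)$, the orbit is within $O_P(\lambda^{-s/6})$ of the incoming orbit.

For $i\ge s/2$ we have $\zeta_i=O_P(\lambda^{-s/2})$. Solving backwards from $u_s$ shows that $U_i$ is within $O_P(\lambda^{-s/6})$ of its value on the outgoing orbit. The same holds for $\tau_i$: at the midpoint both values are that close to the periodic orbit, and afterwards the recursion contracts.

The omitted tails of the infinite products are $1+O_P(\lambda^{-s/6})$. The total relative error is $O_P(s\lambda^{-s/6})$, which proves (9). The exponent $1/7$ depends on neither $m$ nor $P$.

*Tuning:*

Fix an event type $\iota$ of phase $j$, and let $p(u)=(u,\mu\Psi_j(u))=(u,\bar v(u),\bar w(u))$. Using $G$ and $H$ of the corresponding symbol, define $\bar\zeta(u)$ and $\bar\tau(u)$ by

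$$(\bar\zeta,\bar\zeta\bar\tau)=L_2\big(0,G(p),H(p)\big)-\Psi_{j+1}(0).$$

On a disc around $u_\iota$ whose radius does not depend on $P$, we have $|\bar\zeta-1|\le1/4$ and $\bar\tau=O(\delta)$. On this disc, put

$$\mathcal A_\iota(u)=e^{-\bar w}\,B_j^{\rm out}(u)^\ell\,L_1\big(0,G(p),H(p)\big)\,A_{j+1}^{\rm in}(\bar\zeta,\bar\tau)=1+O(\delta),$$

$$\mathcal B_\iota(u)=\bar\zeta\,B_{j+1}^{\rm in}(\bar\zeta,\bar\tau)=G^0(u,0)+O(\delta).$$

Let $J$ denote the Taylor polynomial of degree less than $m$ at $u_\iota$. We impose

$$\begin{gathered}A_j^*=B_j^*=1,\qquad u_\iota=\xi_qA_j^{\rm out}(u_\iota),\\ \pi_\iota=J\bar v,\qquad c_\iota=J(\xi_{q'}/\mathcal A_\iota),\qquad J\mathcal B_\iota=1.\end{gathered}\tag{10}$$

These are the fixed point equations of the following map on the parameters. Replace $\hat\lambda_j$ by $\hat\lambda_j/A_j^*$ and $\hat\mu_j$ by $\hat\mu_j/B_j^*$. Replace $u_\iota$ and the coefficients of $\pi_\iota,c_\iota$ by the respective right-hand sides. Replace the coefficients of $\gamma_\iota$ by those of $\gamma_\iota+1-J\mathcal B_\iota$.

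By (5), $JG^0(\cdot,0)=\gamma_\iota$. Cauchy's estimates show that this holomorphic map sends the whole parameter polydisc into an $O(\delta)$-neighborhood of the center (4). For large $P$, it is therefore a contraction of the polydisc of half the radius. It preserves real parameters, so (10) has a real solution. We fix $P$ and this solution.

*Simulation:*

Say that the state before a block of phase $j$ *carries $t$ with type $\iota$* if $|\tau|\le1$ and

$$|u-u_\iota|\le\lambda^{-t/(16\Lambda^2)},\qquad\left|\frac{\zeta}{\mu^{t-1}B_j^{\rm out}(u)}-1\right|\le\lambda^{-t/(8\Lambda)}.\tag{11}$$

We also require that $t\bmod M$ is the residue belonging to $\iota$, which is zero for the marker. We claim that for all large $t$, the state $t'=\ell Kt$ blocks later carries $t'$ with type $\iota'=(q',j')$, where $j'=j+t'$. The condition on the residue holds by the definition of $q'$.

By the choice of $m$,

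$$|u-u_\iota|^m\le\lambda^{-(\Lambda+1)t}\le\lambda^{-t}\mu^{\ell t}.$$

Furthermore, $m\ge\ell+1$, $v-\bar v(u)=\mu\zeta$, and $w-\bar w(u)=\mu\zeta\tau$. Hence (5), (10), and (11) give

$$F=\lambda^{-t'}\,e^{-\bar w(u)}c_\iota(u)\,B_j^{\rm out}(u)^\ell\,\big(1+O_P(\lambda^{-t/(8\Lambda)})\big).$$

The triple $(\lambda F,G,H)$ is within $O_P(\lambda^{-t})$ of $(0,G(p),H(p))$. After the event block, we therefore have

$$u_0=\lambda F\,L_1\big(0,G(p),H(p)\big)\big(1+O_P(\lambda^{-t})\big),\qquad(\zeta_0,\tau_0)=(\bar\zeta,\bar\tau)+O_P(\lambda^{-t}).$$

In particular, $|\lambda^{t'-1}u_0|\le3r/4$. Apply (9) with $s=t'-1\ge t-1$. By (10), we have $c_\iota\mathcal A_\iota=\xi_{q'}+O_P(\lambda^{-t})$ and $\mathcal B_\iota=1+O_P(\lambda^{-t})$ at $u$. We obtain

$$u_s=\xi_{q'}A_{j'}^{\rm out}(u_s)\big(1+O_P(\lambda^{-t/(8\Lambda)})\big),\qquad\zeta_s=\mu^{t'-1}B_{j'}^{\rm out}(u_s)\big(1+O_P(\lambda^{-t/7})\big).$$

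Near $\xi_{q'}$, the function $\xi_{q'}A_{j'}^{\rm out}$ is a contraction with fixed point $u_{\iota'}$. Thus $|u_s-u_{\iota'}|=O_P(\lambda^{-t/(8\Lambda)})$. For large $t$, the two new errors are at most $\lambda^{-t/(16\Lambda)}$ and $\lambda^{-t/8}$. Since $t'\le\Lambda t$, this proves (11) for $t'$.

*Input and output:*

Take the initial context $\mathbf Y=\theta_zZ\,\mathbf n_2/\|\mathbf n_2\|^2$. After the prefix $a^P$, we have $u=0$ and $\zeta B_1^{\rm in}(\zeta,\tau)=Z+O(\delta)$, holomorphically for $Z$ near one. Choose the real $Z$ for which this quantity equals one.

By (9), the state before the marker carries $t=Mt_02^n$ with the marker type, provided that $t_0$ is large. The claim then applies indefinitely, since $t$ never decreases. The successive events execute the counter machine.

Before a quiet block we have $|u|\le r/\lambda$. Before an event, $u$ is close to $\xi_q$. By (2), the score is bounded away from zero, uniformly in $n$ and in time. It is positive exactly at events of the halting instruction. Hence the map recognizes $S$.

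All free constants can be chosen computable. The curves, products, and fixed points used above are limits of explicit iterations with geometric error bounds. Their Taylor coefficients are given by Cauchy integrals. Thus all parameters of the map are computable. $\square$

The proof shows how errors are removed. An error in $\zeta$ affects only the position $u$ at the next event, and an error in $u$ is suppressed to order $m$. Thus rounding takes place once per instruction, without a second expanding direction.

## 5 Idle neurons

The equations (10) need not have a rational solution. We now show that the same threshold appears for maps which are given by finitely many rational numbers.

Hammer et al. (2004) observed idle neurons, which never win on the training data. Deciding whether a neuron can win on any input is a basic step in extracting information from a map. An instance of the *idle neuron problem* consists of a sequence RecSOM with rational parameters and symbols, and a rational $\eta>0$. It is promised that either $\Delta\ge\eta$ for some sequence or $\Delta\le-\eta$ for all sequences. The task is to tell which case holds.

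**Theorem 7** *The idle neuron problem is decidable for maps with $\kappa\le e/2$. For every $\varepsilon>0$, it is undecidable for maps with $\beta N<e/2+\varepsilon$.*

**PROOF.** Assume $\kappa\le e/2$. For each $h$, consider the largest change of the score of a word of length $h$ when the initial context varies over the cube in the proof of Theorem 3. This number is computable and tends to zero. Search for an $h$ for which it is certified to be less than $\eta/2$. If some word has score at least $\eta$, then so does, up to $\eta/2$, a word of length at most $h$. It suffices to evaluate these finitely many words.

For the second claim, we encode words by matrices, following Paterson (1970). Let $(p_i,q_i)$, $0\le i\le I$, be pairs of nonempty words over $\{1,2\}$ of length at most $l$. It is undecidable whether

$$p_{i_n}\cdots p_{i_1}p_0=q_{i_n}\cdots q_{i_1}q_0$$

holds for some $n\ge0$ and some indices. This is the modified Post correspondence problem, read backwards (Hopcroft and Ullman, 1979). Write $[p]$ for the number with base-four expansion $0.p$.

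Use signals $x,z_0,\dots,z_3$ and symbols $a,b_0,\dots,b_I,b_*$. Keep only the two large groups for $x$, with a common gain $h$ close to $1/2$. Write $\tilde z_j=\sinh z_j$. The symbol $b_i$ shall produce

$$\mathbf z'=\rho\,\big(\tilde z_0,\ \ [p_i]\tilde z_0+4^{-|p_i|}\tilde z_1,\ \ [q_i]\tilde z_0+4^{-|q_i|}\tilde z_2,\ \ 4^{-|p_i|}\tilde z_3\big)$$

with a small common factor $\rho>0$. The symbol $b_*$ shall add

$$\rho\,\big((\tilde z_3/100)^2-(\tilde z_1-\tilde z_2)^2\big)\tag{12}$$

to $x'$.

Expand these expressions into exponentials. Give each term its own pair, whose entries in the relevant $\mathbf n_j$ are $\pm\sigma$ times the rational coefficient of the term. Both neurons have gain $\sqrt\beta\,\theta$ on all symbols $b$, except that the first has $e$ times this gain on the symbol to which the term belongs. This yields $\rho=\sigma(e-1)\sqrt\beta\,\theta e^{-\nu}$. Both $a$ and $b_*$ set $\mathbf z$ to zero. Apart from (12), $x'$ is always a positive multiple of $\sinh x$.

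Start from $x=0$ and $\mathbf z=c\,(1,[p_0],[q_0],4^{-|p_0|})$ with a small rational $c>0$. Take $\theta$ so small that $z_0$ shrinks at least by the factor $4^{-l}$ in every step. Let $p,q$ be the two words after $n$ symbols $b_i$. Their lengths are at most $l(n+1)$.

Applying $\sinh$ changes each ratio $z_j/z_0$ by a relative error of at most $z_0^2\le c^24^{-2ln}$. The subsequent linear map preserves the errors of the first two ratios when they are measured in units of $4^{-|p|}$ and $4^{-|q|}$. In these units, the errors sum to at most $2c^24^l$. For small $c$, the three ratios $\tilde z_j/\tilde z_0$ therefore equal $[p]$, $[q]$, and $4^{-|p|}$ up to $10^{-3}$ times $4^{-|p|}$, $4^{-|q|}$, and $4^{-|p|}$, respectively.

Different words satisfy $|[p]-[q]|\ge4^{-\min(|p|,|q|)}/12$. Hence (12) is positive if $p=q$ and negative otherwise. The signal $x$ vanishes until the first $a$ or $b_*$, and $\mathbf z$ vanishes afterwards. If there is no solution, then $x\le0$ for every input.

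If there is a solution, present it, followed by $b_*$ and a run of symbols $a$. Then $x>0$. As long as $x\le r$, we have

$$x'=2h\lambda_0e^{-\nu}\sinh x,\qquad\nu'\le\nu/2+O\big(r+|h-\tfrac12|+e^{-2D^2}\big).$$

Choose a rational $r>0$, $h$, and $D$ such that the error term is small compared with $\lambda_0-1$. Then $x$ eventually grows geometrically and exceeds $r$. With $x_*=r/2$, one more symbol $b$ gives $\Delta\ge r/2$ by (2). Thus the promise holds with $\eta=\min(r/2,1)$, and the answer decides the correspondence problem.

It remains to check the parameters. For rational $\lambda_0$ close to one and small rational $\sigma$ and $\beta$, we obtain $\beta N<e/2+\varepsilon$ as before. Choose $\beta$ and the group sizes to be squares, so that all contexts are rational. Choose $D$, $\log\theta$, and $\log(C'/\sqrt\beta)$ rational, and give the large groups rational weights. The squared distances required for the single neurons in Lemma 4 are then rational. Their spare coordinates can be chosen rational by the four-square theorem. All choices are effective. $\square$

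## 6 Conclusions

We have determined how much feedback the RecSOM needs to get from the bottom to the top of the capacity scale considered by Hammer et al. (2004).

(1) For $k\beta N\le e/2$, winner decisions with a margin have definite memory.

(2) With any larger constant, maps with computable real parameters recognize exactly the recursively enumerable sets under periodic input. For sequences, this happens although every step contracts areas and has a Lipschitz constant arbitrarily close to one.

(3) For sequence maps with rational parameters, the idle neuron problem changes from decidable to undecidable at the same constant.

Thus no larger bound on $k\beta N$ or on $\kappa$ can guarantee definite memory, or even finite-state behavior. These are statements about representation. The alphabet and the number of neurons depend on $\varepsilon$ and on the machine, the computation is free of noise, and the time for one instruction grows exponentially with the counters and with the number of executed instructions.

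Two questions remain open. Where does the threshold lie if the input after the marker has to be constant, or if the simulation has to run in polynomial time? And how much of the capacity just above the bound can be reached by Hebbian training?
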